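# Limits of Lazy Updates: Fast-Forwarding the Fused Lasso Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

On sparse data, SAGA, SVRG and SAGA++ postpone the proximal steps of untouched coordinates and later recover $N$ postponed steps at once. Liu and Hsieh (2018) give a closed form for this *lazy update* under the penalty $\sum_u|w_u|$. We show that it has no efficient counterpart for the graph fused lasso $\sum_{uv\in E}|w_u-w_v|$, even when all edges have the same weight. On a graph with $m$ edges, the postponed trajectory has $2^{\Theta(m)}$ linear pieces in the worst case. Finding the sign of one coordinate of its endpoint is PSPACE-complete, even for ordinary total variation on a grid with three layers. Under the Strong Exponential Time Hypothesis, one epoch of any of the three methods needs essentially quadratic time on data with $O(\log n)$ nonzeros per sample. The threshold is sharp in order: components with $o(\log n)$ edges admit lazy updates of cost $n^{o(1)}$, and components with $O(\log n)$ edges are already hard.

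## 1 Introduction

We study composite finite sums of the form
$$\min_{w\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(w)+g(w),\qquad f_i(w)=\ell_i(x_i^\top w),\tag{1}$$
where the samples $x_i$ are sparse. A variance-reduced step adds a dense average of stored gradients and then applies the proximal map of $g$. It therefore costs at least $d$ operations, however sparse the sample is.

Lazy updates remove this cost. While no sample touches a coordinate, that coordinate undergoes the same map at every step, so it suffices to evaluate the $N$-fold composition when the coordinate is next needed. Theorem 6 of Liu and Hsieh (2018) does this in constant time for $\ell_1$ regularization. They report that their methods would otherwise be much slower than LIBLINEAR.

How far can this theorem be extended? The natural next case is the fused lasso (Tibshirani et al., 2005) on a graph. It is polyhedral, each term involves only two coordinates, and one proximal step takes polynomial time (Chambolle and Darbon, 2009). We obtain the following answers.

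- A lazy update always exists, at a cost exponential in the number of edges. Unconditionally, the trajectory can have exponentially many pieces.
- Evaluating a lazy update is PSPACE-complete. This holds for unweighted total variation on a three-layer grid, where the whole computation is encoded in the starting point and the average gradient.
- Under the Strong Exponential Time Hypothesis (SETH), $N$ postponed steps cannot be recovered in time $N^{1-\delta}$ for any $\delta>0$.
- Under SETH, an epoch on $n$ sparse least-squares samples cannot be computed in time $n^{2-\delta}$. This covers every implementation, including one that knows all sampled indices in advance. With $\ell_1$ regularization, the same epoch takes $O(n\log n)$ operations.

**Related Work.** Lazy updates for separable penalties appear in Langford et al. (2009), Schmidt et al. (2017) and Konečný et al. (2016). Pedregosa et al. (2019) obtain sparse updates for penalties such as total variation by changing the iteration. Our results show that some change is unavoidable on general graphs.

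The closest structural result concerns the total variation flow on a graph, without drift. It has finitely many linear pieces (Burger et al., 2016), because the norm of its velocity decreases through at most $3^m$ values (Kirisits et al., 2019). Our upper bound adapts the latter argument to discrete time. Exponential lower bounds are known for a different object, the Lasso regularization path (Mairal and Yu, 2012). We know of no earlier complexity lower bound for lazy updates.

Predicting an iterative method is PSPACE-hard for the simplex method (Adler et al., 2014; Fearnley and Savani, 2015) and for online gradient descent (Chatziafratis et al., 2019). We borrow from this literature the plan of driving a circuit with a counter. In the online setting, the loss changes at each step and can supply the instructions. Here a single nonexpansive map is repeated, so the counter has to come from the map itself.

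## 2 Framework: Lazy Updates as Iterated Proximal Maps

On drawing sample $i$, SAGA (Defazio et al., 2014), SVRG (Johnson and Zhang, 2013) and SAGA++ all take the step
$$w^{t+1}=\mathsf{Prox}_{\gamma g}\big(w^t-\gamma[f_i'(w^t)-f_i'(\phi_i^t)+\bar u]\big),\qquad \bar u=\frac1n\sum_j f_j'(\phi_j^t).\tag{2}$$
SAGA and SAGA++ then set $\phi_i^{t+1}=w^t$, while SVRG keeps its snapshot. An *epoch* consists of $n$ such steps with independent uniform indices, starting from $\phi_j^0=w^0$ for all $j$. Its first step coincides with a full gradient step, as in SAGA++.

For a simple graph $G$ with $d$ vertices and $m$ edges, let $\mathrm{TV}_G(w)=\sum_{uv\in E}|w_u-w_v|$. Suppose $g$ is a multiple of $\mathrm{TV}_G$. While no sample touches a connected component, $\bar u$ is constant on it. Absorbing $\gamma$ into the constants, the component evolves by
$$w(t)=\mathsf{Prox}_{\lambda\mathrm{TV}_G}\big(w(t-1)-c\big),\qquad t=1,\dots,N.\tag{3}$$
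Equivalently, $w(t)$ is the unique point satisfying
$$w(t-1)-c-w(t)=\sum_{uv\in E}\theta_{uv}(e_u-e_v),\tag{4}$$
where $|\theta_{uv}|\le\lambda$, and $\theta_{uv}=\lambda\,\mathrm{sign}(w_u(t)-w_v(t))$ whenever $w_u(t)\ne w_v(t)$.

A *piece* is a maximal interval of steps with the same displacement $w(t-1)-w(t)$. Any lazy update, even one with additive error $1/2$, must solve the following problem.

> **Catch-up.** Given $G$, a vertex $z$, and integer data $\lambda>0,c,w(0),N$ in binary, decide whether $w_z(N)\ge1$ or $w_z(N)\le-1$, under the promise that one of these holds.

We use randomized SETH (Impagliazzo and Paturi, 2001) in the form given by the sparsification lemma (Impagliazzo et al., 2001). For every $\delta>0$ there is $C$ such that no bounded-error algorithm decides satisfiability of CNF formulas with $q$ variables and at most $Cq$ literal occurrences in time $O(2^{(1-\delta)q})$.

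## 3 Theoretical Analysis and Lower Bounds

Section 3.1 gives the upper bound. Sections 3.2 and 3.3 build the hard instances, and Sections 3.4–3.6 draw the consequences. All proofs are in the appendix.

### 3.1 A lazy update for every graph

**Theorem 1.** *The trajectory (3) has at most $2\Gamma+1$ pieces, where $\Gamma=3^m$. If $\lambda$ and the entries of $c$ are integers of absolute value at most $U$, one may also take $\Gamma=2d^7U^2$. In either case, $w(N)$ can be found with $O(\Gamma\log(2N))$ proximal evaluations.*

For components with $o(\log n)$ edges, a delay polynomial in $n$ therefore costs $n^{o(1)}$ evaluations. The second bound shows that the drift is essential for hardness: if $c=0$, we can rescale to $\lambda=1$ and get polynomially many pieces.

### 3.2 From order constraints to the fused lasso

It is convenient to view coordinates as particles on a vertical line. An *ordered system* consists of:

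- a set $V$ of coordinates with drifts $a_v$;
- a ground $o\notin V$, held at $w_o=0$;
- a set $A$ of arcs on $V\cup\{o\}$, at most one per pair, where the arc $(u,v)$ imposes $w_u\le w_v$.

Its *size* is $|V|+|A|$. A *run* is a feasible sequence $w(0),\dots,w(N)$ together with *forces* $\nu_{uv}(t)\ge0$, which vanish unless $w_u(t)=w_v(t)$, such that
$$w_v(t)=w_v(t-1)+a_v+\sum_{(u,v)\in A}\nu_{uv}(t)-\sum_{(v,u)\in A}\nu_{vu}(t)\qquad(v\in V).\tag{5}$$
These are the optimality conditions for projecting $w(t-1)+a$ onto the constraints. The run has *magnitude* $U$ if all positions, drifts and forces are at most $U$ in absolute value.

A coordinate $z$ with $(o,z)\in A$ is a *signal of margin* $\mu$ if, at each time $1\le t\le N$, it is either

- *on*, meaning $w_z(t)\ge\mu$, or
- *off*, meaning $w_z(t)=0$ and $\nu_{oz}(t)\ge\mu$.

An off signal presses on the ground. It can therefore block a weaker particle without moving, which lets information pass in one direction only.

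**Lemma 2.** *Consider a run of integer magnitude $U$ in a system of size at most $S$.*

*(a) There is a graph with $2|A|$ edges, whose vertices include $V$, and data $\lambda,c,w(0)$ for which (3) agrees with the run on $V$.*

*(b) Let $z$ be a signal of margin $\mu\le1$. From the system and its initial state one can compute a Catch-up instance on this graph whose answer is positive exactly when $z$ is on at time $N$. Its integers have $O(\log(SUN/\mu))$ bits, and $\lambda$ depends only on $S,U,N,\mu$.*

### 3.3 A counter and its gates

Fix integers $b\ge2$ and $k\ge1$, and put
$$P_j=(k+3)b^j,\qquad N=P_{k+1}-1,\qquad R=20bP_{k+1}^2.$$

**Lemma 3 (Counter).** *There is an ordered system with at most $(k+1)(b^2+3b)$ arcs and a run of magnitude $4R^{k+1}$ with the following property. For $0\le j\le k$ and $0\le i<b$, it has a signal $W_{j,i}$ of margin $1/(2N)$ that is on exactly when*
$$\left\lfloor\frac{t-1-k+j}{P_j}\right\rfloor\equiv i\pmod b.\tag{6}$$
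*The system and its initial state are rational and computable in time polynomial in $b$ and $k$.*

Each level of the counter has $b$ units. A unit consists of a *hammer* that drifts up, a *ballast* above it that drifts down faster, and a *window* that serves as the signal.

When the ballast is lifted, the hammer is free to rise. The two meet slightly above zero and then sink together. At its highest point, the hammer lifts its own window and every ballast of the level below. One period of a level thus produces $b$ periods of the next.

| Local time | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Ballast (drift $-228$) | 917 | 689 | 461 | 233 | 5 | −98 |
| Hammer (drift $+22$) | −76 | −54 | −32 | −10 | 5 | −98 |
| Window (drift $-2$) | 1 | 0 | 0 | 0 | 5 | 3 |

*Table 1. One period of a bottom-level unit, with small illustrative parameters. The level above lifts the ballast at time 0. At time 4 the hammer passes a force of 7 to its window.*

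A *gate* is specified by sets of signals: a *keep set* $K$ and *terms* $E_1,E_2,\dots$. A set is on when all its members are, so the empty set is always on. The state of the gate is given by $s(0)=0$ and
$$s(t)=[K\text{ on at }t]\wedge\Big(s(t-1)\vee\bigvee_p[E_p\text{ on at }t]\Big).\tag{7}$$

**Lemma 4 (Gates).** *Suppose a run of magnitude $U\ge1$ has signals of margin $\mu\le1$. Take a layer of gates on these signals, with at most $S$ gates and terms in total. The system and run can be extended, without changing any existing position or the magnitude, so that each gate becomes a signal obeying (7). All signals then have margin $\mu/(6N^2S)$. If each keep set has at most one member, the added size is linear in the description of the gates.*

### 3.4 The cost of one lazy update

**Theorem 5.**

1. *For every $k\ge1$, some trajectory (3) on a graph with at most $20(k+1)$ edges has at least $2^k$ pieces.*
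2. *Catch-up is PSPACE-complete.*
3. *Under SETH, for every $\delta>0$ there is $C$ such that Catch-up cannot be solved in time $O(N^{1-\delta})$, even with $m\le C\log N$ and integers of $O(\log^2N)$ bits.*

Part 1 matches Theorem 1 up to the constant in the exponent. Many pieces alone would not exclude an efficient formula, since a periodic trajectory also has many. Part 2 excludes one unless P = PSPACE. Part 3 says that executing the postponed steps one at a time is essentially optimal.

### 3.5 The cost of an epoch

An implementation might share work between components, or avoid lazy updates altogether. The next result rules out any polynomial saving of this kind. Write $L=\max_i\|x_i\|^2$.

**Theorem 6.** *Assume SETH and fix $\delta>0$. Consider (1) with $f_i(w)=\frac12(x_i^\top w-y_i)^2$, with $g$ a multiple of $\mathrm{TV}_G$, and with $\gamma=1/(3L)$. Say that an algorithm simulates an epoch if, given the data, $w^0$ and the random indices, it outputs $w^n$ to within $1/2$ in each coordinate with probability at least $0.9$. For each of SAGA, SVRG and SAGA++:*

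1. *No algorithm simulates an epoch in time $O(n^{2-\delta})$. This holds even if $G$ has $n$ components with $O(\log n)$ edges each, each sample is supported on one component, and the data are integers of $O(\log^2n)$ bits.*
2. *With $D=n+d+m+\mathrm{nnz}(x_1,\dots,x_n)$, no algorithm simulates an epoch in time $O(D^{2-\delta})$, even if the data are integers of $O(\log D)$ bits.*

*The implied constants may depend on $\delta$.*

On the instances of part 1, the dense implementation performs $n$ proximal steps on each of $n$ small components. The exponent 2 is therefore tight.

### 3.6 Extension: total variation on a grid

The hardness does not depend on an unusual graph.

**Proposition 7.** *Catch-up remains PSPACE-complete when $G$ is a full $n_1\times n_2\times3$ grid. Theorem 6 also holds for such grids, with the structural conditions in part 1 replaced by $d=n\,\mathrm{polylog}\,n$ and $\mathrm{polylog}\,n$ nonzeros per sample.*

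## 4 Conclusions and Discussions

Coupling coordinates in pairs turns the constant-time lazy update for $\ell_1$ into a PSPACE-complete problem. Under SETH, the worst-case benefit of sparse data disappears once components have logarithmic size.

These bounds concern reproducing the iterates of (2), and they do not prevent a different method from solving (1) quickly. The losses are generalized linear, as lazy updates require, and are not strongly convex. The instances use integers that are large compared with the requested accuracy, which Theorem 1 shows to be necessary for Catch-up. We leave open the complexity on trees and on planar grids.

## A Appendix

Throughout, any force that is not specified is zero.

### A.1 Proof of Theorem 1

Let $\psi=\lambda\mathrm{TV}_G+\langle c,\cdot\rangle$, so that $w(t)=\mathsf{Prox}_\psi(w(t-1))$. Put $\Delta_t=w(t-1)-w(t)\in\partial\psi(w(t))$, and let $p_t$ be the element of least norm in $\partial\psi(w(t))$.

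Monotonicity of $\partial\psi$ gives $\langle p_{t-1}-\Delta_t,\Delta_t\rangle\ge0$. Minimality of $p_t$ gives $\langle\Delta_t-p_t,p_t\rangle\ge0$. Hence
$$\|p_{t-1}\|^2-\|p_t\|^2\ge\|p_{t-1}-\Delta_t\|^2+\|\Delta_t-p_t\|^2\ge\tfrac12\|p_{t-1}-p_t\|^2.\tag{A1}$$

Call step $t$ a *turn* if $\|p_t\|<\|p_{t-1}\|$. At any other step, $p_{t-1}=\Delta_t=p_t$. Thus $\Gamma$ turns give at most $2\Gamma+1$ pieces. Since $p_t$ depends only on the signs of the $m$ edge differences, there are at most $3^m$ turns.

For integer data, write $p_t=c+\sum\theta_{uv}(e_u-e_v)$. If the entries of $p_t$ at $u$ and $v$ differ, then $|\theta_{uv}|=\lambda$, since otherwise perturbing $\theta_{uv}$ would reduce the norm. Summing over a level set of $p_t$ shows that each entry is a fraction with denominator at most $d$.

At a turn, some entry therefore changes by at least $d^{-2}$. By (A1), $\|p_t\|^2$ drops by at least $1/(2d^4)$. As $\|p_0\|^2\le d(dU)^2$, there are at most $2d^7U^2$ turns.

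To traverse a piece, take its first step, reaching $w$ with displacement $\Delta$. The set $\{r\ge0:\Delta\in\partial\psi(w-r\Delta)\}$ is an interval containing $0$, because the minimizers of $\psi-\langle\Delta,\cdot\rangle$ form a convex set. An integer $r\ge1$ belongs to this interval exactly when
$$\mathsf{Prox}_\psi(w-(r-1)\Delta)=w-r\Delta.$$
Binary search finds the end of the piece with $O(\log(2N))$ evaluations. ∎

### A.2 Proof of Lemma 2

**(a)** Add a mirror coordinate $\bar v$ for each $v\in V$, with position $-w_v(t)$ and drift $-a_v$. Put $\bar o=o$. For each arc $(u,v)$, add the arc $(\bar v,\bar u)$ with the same force.

Equation (5) holds for the mirror coordinates. It also holds for $o$ with $a_o=0$, since the forces on $o$ cancel. We may now treat $o$ as an ordinary coordinate.

Let $G$ be the underlying undirected graph. Take $\lambda=U$ and
$$c=-a+\lambda\sum_{(u,v)}(e_u-e_v),$$
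where the sum is over all arcs. By (5),
$$w(t-1)-c-w(t)=\sum_{(u,v)}(\nu_{uv}(t)-\lambda)(e_u-e_v).$$
Each coefficient lies in $[-\lambda,\lambda]$ and equals $-\lambda$ when $w_u(t)<w_v(t)$. This is (4).

**(b)** Multiply $w(0),c,\lambda$ by $M=\lceil(2+6S(N+1))/\mu\rceil$, and subtract $M\mu/2$ from every coordinate of $w(0)$. The trajectory is scaled and shifted in the same way. Hence $w_z(N)\ge M\mu/2$ if $z$ is on, and $w_z(N)=-M\mu/2$ otherwise.

Now round $w(0)$ and $c$ to integers. Proximal maps are nonexpansive and $d\le3S$, so $w(N)$ changes in norm by at most
$$(N+1)\sqrt d/2\le3S(N+1)\le M\mu/2-1.\qquad∎$$

### A.3 Proof of Lemma 3

**The system.** Unit $(j,i)$ has a hammer $H_{j,i}$, a ballast $B_{j,i}$ and a window $W_{j,i}$. Its arcs are
$$(H_{j,i},B_{j,i}),\qquad(H_{j,i},W_{j,i}),\qquad(o,W_{j,i}),$$
together with $(H_{j,i},B_{j-1,i'})$ for all $i'$ when $j\ge1$.

Level $j$ has local time $r_j(t)=(t-k+j)\bmod P_{j+1}$. Unit $(j,i)$ *strikes* when $r_j(t)=1+iP_j$. For $j\ge1$ we have $r_{j-1}(t)=(r_j(t)-1)\bmod P_j$. So $r_{j-1}(t)=0$ exactly when some unit of level $j$ strikes, and that unit is unique. At the top level, $r_k(t)=t\neq0$ for $1\le t\le N$.

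**Parameters.** We define the units in increasing order of $j$. Fix $(j,i)$, drop the subscripts, and write
$$T=P_{j+1},\quad s=1+iP_j,\quad h=R^{j+1},\quad h'=R^j,\quad\omega=\frac{h'}{P_j-1/2}.$$
Note that $1\le s\le T-2$ and $\omega\le h'$.

Each unit will have a *lift* $J_{j,i}\in[0,4R^{j+1}]$. Given the lifts of level $j-1$, put
$$\Lambda=h'+\omega+\sum_{i'}J_{j-1,i'},$$
where the sum is empty for $j=0$. Then $0\le\Lambda\le(4b+2)h'\le5bh'$. Define
$$\beta=\frac{h-h'}s,\qquad\rho=\frac{\beta(s+1)-\Lambda}{T+s+1},\qquad\alpha=\beta-2\rho=\frac{\beta(T-s-1)+2\Lambda}{T+s+1}.$$
These satisfy
$$\alpha(s+1)-\rho(T-1-s)=\Lambda.\tag{A2}$$
Since $R\ge20bT^2$, we also have
$$\alpha\ge\frac{(R-1)h'}{2T^2}\ge9bh'\ge\Lambda+3h',\qquad\rho\ge\frac{(R-1-5b)h'}{2T}\ge3h'.\tag{A3}$$
The drifts of $H,B,W$ are $\alpha,-\beta,-\omega$, respectively.

**Positions.** At local time $r$, set
$$B(r)=\begin{cases}h-\beta r,&0\le r\le s,\\ h'-\rho(r-s),&s\le r<T,\end{cases}\qquad H(r)=\begin{cases}B(T-1)+\alpha(r+1),&0\le r<s,\\ B(r),&s\le r<T.\end{cases}$$
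With $r'=(r-s)\bmod T$, set $W(r)=h'-\omega r'$ if $r'<P_j$, and $W(r)=0$ otherwise.

Because $\rho(T-1-s)\le\beta(s+1)\le2h$, we have $-2h\le B(r)\le h$. Define the lift by
$$J_{j,i}=h-B(T-1)+\beta.$$
It lies in $[0,4h]$, as the induction requires.

**Feasibility.** At $r=s$, the hammer, its ballast, its window and all ballasts of level $j-1$ are at height $h'$. At all other times, (A2) and (A3) give
$$H(r)\le H(s-1)=h'+\Lambda-\alpha\le-2h'\quad(r<s),\qquad H(r)\le h'-\rho\le-2h'\quad(r>s).$$
The window is nonnegative and the ballasts of level $j-1$ are at least $-2h'$, so their constraints hold. Finally, $B(r)\ge h'>H(r)$ for $r<s$, and $B(r)=H(r)$ for $r\ge s$.

**Forces.** We use the following forces. Each is nonnegative and acts on a tight constraint.

- At $r=s$, the arc $(H,W)$ carries $h'+\omega$, and each arc $(H,B_{j-1,i'})$ carries $J_{j-1,i'}$. These forces sum to $\Lambda$.
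- For $s<r<T$, the arc $(H,B)$ carries $\beta-\rho=\alpha+\rho$.
- The arc $(o,W)$ carries $\omega/2$ at $r'=P_j$, and $\omega$ for $r'>P_j$.

We check (5) for each coordinate.

- The hammer moves by its drift for $0\le r<s$. At $r=s$ it reaches $H(s-1)+\alpha-\Lambda=h'$. Afterwards it moves by $\alpha-(\alpha+\rho)=-\rho$.
- The ballast moves by its drift for $1\le r\le s$, and afterwards by $-\beta+(\beta-\rho)=-\rho$. At $r=0$, the striking hammer of level $j+1$ brings it to $B(T-1)-\beta+J_{j,i}=h$.
- The window moves from $0$ to $-\omega+(h'+\omega)=h'$ at $r'=0$. It then falls by its drift, reaching $\omega/2$ at $r'=P_j-1$. The ground forces hold it at zero for the rest of the period.

This is therefore a run. The condition $r'<P_j$ is exactly (6), and the margin is $\omega/2\ge1/(2N)$. Every position, drift and force is at most $4R^{k+1}$ in absolute value.

A common denominator of all parameters is the product of $s(T+s+1)(2P_j-1)$ over all units. It has $O(bk\log N)$ bits, so the construction takes polynomial time. ∎

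### A.4 Proof of Lemma 4

Put $\varepsilon=\mu/(6N^2S)$. For each gate, add a coordinate $z$ with drift $-\varepsilon$. For each of its terms $E_p$, add a coordinate $y_p$ with drift $(2N+1)\varepsilon$. All new coordinates start at zero. The new arcs are
$$(o,z),\qquad(y_p,z),\qquad(y_p,u)\ \ (u\in E_p\cup K),\qquad(z,u)\ \ (u\in K).$$

We construct the run by induction on $t$. We maintain that the new coordinates are nonnegative, and that $z(t)=0$ when $s(t)=0$. Let
$$\hat z=z(t-1)-\varepsilon,\qquad\hat y_p=y_p(t-1)+(2N+1)\varepsilon.$$
Call $p$ *free* if $E_p\cup K$ is on at time $t$. If $p$ is not free, set $y_p(t)=0$ and place the force $\hat y_p$ on one arc from $y_p$ to an off signal.

**Case $s(t)=0$.** No $p$ is free. Set $z(t)=0$ and $\nu_{oz}(t)=\varepsilon$. If $z(t-1)>0$, then $s(t-1)=1$, so by (7) some $u\in K$ is off. In that case, place the force $z(t-1)$ on $(z,u)$.

**Case $s(t)=1$.** Let $\zeta$ be the unique solution of
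$$\zeta=\hat z+\sum_{p\text{ free}}(\hat y_p-\zeta)_+.$$
Set $z(t)=\zeta$. For free $p$, set $y_p(t)=\min(\hat y_p,\zeta)$ and place the force $(\hat y_p-\zeta)_+$ on $(y_p,z)$.

We always have $\zeta\ge z(t-1)-\varepsilon$. If some $p$ is free, then also $\zeta\ge(\hat z+\hat y_p)/2\ge N\varepsilon$. By (7), there is a time $1\le t'\le t$ with a free term such that $s=1$ throughout $[t',t]$. Therefore
$$z(t)\ge(N-(t-t'))\varepsilon\ge\varepsilon.$$

In both cases, (5) holds for the new coordinates and the invariant is preserved.

Since $\zeta\le\max(\hat z,\max_p\hat y_p)$, all new positions and forces are at most $(2N+1)t\varepsilon\le3N^2\varepsilon\le\mu/2$. Constraints leading to on signals therefore hold. Every new arc leading to an off signal has its tail at zero, so that constraint holds and is tight.

It remains to restore (5) for the old coordinates. Only off signals receive new forces, and each receives at most $3N^2S\varepsilon=\mu/2$ in total. Subtract the amount received from that signal's ground force. Its position is unchanged, and its ground force remains at least $\mu/2\ge\varepsilon$. ∎

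### A.5 Proof of Theorem 5

For $0\le\tau<b^k$, define the *tick*
$$I_\tau=\{t:\ 0\le t-1-k-\tau P_1<P_0\}\subseteq\{1,\dots,N\}.$$
By (6), the signal $\sigma=W_{0,0}$ is on exactly during the ticks. In particular, it is off between consecutive ticks.

For $t\in I_\tau$ and $1\le j\le k$, the number $t-1-k+j$ lies in $[\tau P_1,(\tau+1)P_1)$, because $P_0+k\le P_1$. Hence
$$\left\lfloor\frac{t-1-k+j}{P_j}\right\rfloor=\left\lfloor\frac{\tau}{b^{j-1}}\right\rfloor.\tag{A4}$$
So during $I_\tau$, the signal $W_{j,i}$ is on exactly when the $j$-th least significant base-$b$ digit of $\tau$ is $i$.

**Part 1.** Take $b=2$. The counter has at most $10(k+1)$ arcs. The coordinate $\sigma$ rises at the first step of each of the $2^k$ ticks and falls at the next step. Lemma 2(a) gives the claim.

**Evaluating a formula.** Let $b=2^r$, and let $\varphi$ be a CNF formula on $kr$ variables. Let each digit of $\tau$ encode $r$ of the variables. Add two layers of gates, all with keep set $\{\sigma\}$.

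- Each clause has a gate. It has a term $\{W_{j,i}\}$ whenever the value $i$ of digit $j$ makes one of the clause's literals true.
- A gate $V_0$ has a single term, consisting of all clause gates.

Then $V_0$ is on exactly during the ticks whose assignments satisfy $\varphi$.

Add a gate $z$ with empty keep set and the single term $\{V_0\}$. It is on at time $N$ exactly when $\varphi$ is satisfiable. There are only three layers, so Lemmas 2–4 produce an equivalent Catch-up instance with
$$m=O(kb^2+b|\varphi|),\qquad N=(k+3)b^{k+1}-1,\qquad O(k\log N+\log|\varphi|)\text{-bit integers}.\tag{A5}$$
Here $|\varphi|$ counts clauses and literal occurrences. The construction takes time polynomial in $k$, $b$ and $|\varphi|$.

**Part 3.** We may assume $\delta<1$. Apply (A5) with $b=2$ and $k=q$ to a formula with $q$ variables and $|\varphi|=O(q)$. Then $m=O(\log N)$. An $O(N^{1-\delta})$ algorithm would decide satisfiability in time $O(2^{(1-\delta/2)q})$, contradicting SETH.

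**Part 2, membership.** Each step of (3) is a convex quadratic program, solvable in polynomial time. Simulate the steps, rounding each iterate to a fixed dyadic grid with Euclidean error at most $1/(2N)$. Nonexpansiveness bounds the final error by $1/2$.

By (4), a proximal step moves each coordinate by at most $\|c\|_\infty+d\lambda$. All stored numbers therefore have polynomially many bits, and the simulation uses polynomial space.

**Part 2, hardness.** Deciding a formula
$$\Phi=Q_q\xi_q\cdots Q_1\xi_1\,\varphi,$$
with $\varphi$ in CNF, is PSPACE-complete (Stockmeyer and Meyer, 1973).

Take $b=2$ and $k=q+1$, with an unused top bit, and build $V_0$ as above. For $j=1,\dots,q$, add the following gates in two layers.

| Gate | Keep set | Terms |
|---|---|---|
| $M_j^a$, for $a=0,1$ | $\{W_{j+1,a}\}$ | $\{V_{j-1},W_{j,0}\}$ |
| $V_j$, if $Q_j=\exists$ | $\{\sigma\}$ | $\{M_j^0\}$, $\{M_j^1\}$, $\{V_{j-1}\}$ |
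| $V_j$, if $Q_j=\forall$ | $\{\sigma\}$ | $\{M_j^a,V_{j-1},W_{j,1}\}$, for $a=0,1$ |

Let $\Phi_j(\tau)$ be $Q_j\xi_j\cdots Q_1\xi_1\,\varphi$, with the remaining variables read from $\tau$. It depends only on $\lfloor\tau/2^j\rfloor$. Each $V_j$ is off outside the ticks. We claim:

- **(i)** If $V_j$ is on at some time in $I_\tau$, then $\Phi_j(\tau)$ is true.
- **(ii)** If $\Phi_j(\tau)$ is true and $\tau\equiv-1\pmod{2^j}$, then $V_j$ is on throughout $I_\tau$.

Both hold for $j=0$. Assume them for $j-1$.

*Proof of (i).* Suppose $M_j^a$ is on at some time in $I_\tau$. Its term was on in some tick $\tau'\le\tau$, and $W_{j+1,a}$ has stayed on since. Thus bit $j+1$ has not changed, and $\lfloor\tau'/2^j\rfloor=\lfloor\tau/2^j\rfloor$. Bit $j$ of $\tau'$ is zero, and $\Phi_{j-1}(\tau')$ is true by induction. So $M_j^a$ certifies the branch $\xi_j=0$ of $\Phi_j(\tau)$.

By induction, $V_{j-1}$ certifies the branch given by bit $j$ of $\tau$. Each term of $V_j$ therefore certifies $\Phi_j(\tau)$. Since $V_j$ is reset between ticks, (i) follows.

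*Proof of (ii).* Let $\tau\equiv-1\pmod{2^j}$, and let $a$ be bit $j+1$ of $\tau$. If the branch $\xi_j=1$ is true, then $V_{j-1}$ and $W_{j,1}$ are on throughout $I_\tau$.

If the branch $\xi_j=0$ is true, then $M_j^a$ is on in tick $\tau'=\tau-2^{j-1}$. The floor in (6) for level $j+1$ is nondecreasing in $t$, and by (A4) it has the same value on $I_{\tau'}$ and $I_\tau$. Hence $W_{j+1,a}$ stays on through the end of $I_\tau$, and so does $M_j^a$. For either quantifier, (ii) follows.

Finally, add a gate $z$ with empty keep set and the single term $\{V_q\}$. It is on at time $N$ exactly when $\Phi$ is true. There are $2q+3$ layers, so the final margin is $2^{-\mathrm{poly}(|\Phi|)}$. Lemma 2(b) completes a polynomial-time reduction. ∎

### A.6 Proof of Theorem 6

Assume $\delta<1$. We split the variables into two halves, as in Williams (2005).

**The instance.** Let $\varphi$ have $q=2kr$ variables, after padding, and $|\varphi|=O(q)$. Put $b=2^r$ and $n=N=(k+3)b^{k+1}-1$.

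Fixing the first half of the variables in all possible ways gives $b^k\le n$ formulas. List them, with repetitions, as $\varphi_1,\dots,\varphi_n$. Apply (A5) to each $\varphi_p$, obtaining a graph $G_p$, a drift $c_p$, an initial point and an output vertex $z_p$. Use common bounds $S,U,\mu$ in Lemma 2, so that all instances have the same $\lambda$.

Let $G$ be the disjoint union of these graphs, and let $w^0$ concatenate their initial points. Extend each $c_p$ by zeros and set
$$x_p=c_p,\qquad y_p=x_p^\top w^0-3Ln,\qquad g=3L\lambda\,\mathrm{TV}_G.$$
Then $\gamma g=\lambda\mathrm{TV}_G$ and $f_p'(w^0)=3Ln\,c_p$. So $\gamma\bar u$ initially equals $c_p$ on $G_p$.

**The reduction.** Only sample $p$ touches $G_p$. If it is never drawn, then for all three methods the restriction of (2) to $G_p$ is exactly (3), for all $n$ steps. This event has probability $(1-1/n)^n\ge1/4$.

Draw the indices and run the supposed simulator. Accept if it reports a positive value at $z_p$ for some undrawn $p$. An unsatisfiable formula is accepted with probability at most $0.1$. A satisfiable formula is accepted with probability at least $1/4-0.1=0.15$. A constant number of repetitions distinguishes the two cases with bounded error.

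**Part 1.** Take $r=1$, so that $n=\Theta(q2^{q/2})$. The bounds on components and bit lengths follow from (A5). The total running time is
$$n\,\mathrm{poly}(q)+O(n^{2-\delta})=O(2^{(1-\delta/3)q}),$$
contradicting SETH.

**Part 2.** Take $k$ to be a large constant and let $r$ grow. Both $D$ and the construction time are $O(b^{k+C_0})$ for an absolute constant $C_0$. By (A5), the integers have $O(\log D)$ bits. For $k\ge4C_0/\delta$, the total running time is
$$O\big(b^{(k+C_0)(2-\delta)}\big)=O\big(b^{2k(1-\delta/4)}\big)=O(2^{(1-\delta/4)q}),$$
again contradicting SETH. ∎

### A.7 Proof of Proposition 7

**Embedding as an induced subgraph.** Start from the mirrored system in A.2. Number its coordinates $1,\dots,d$ and its arcs $1,\dots,m$. We use grid layers $0,1,2$.

Give coordinate $v$ a row $\{(x,2v,0):1\le x\le n_v\}$. For arc number $e$, from $u$ to $v$, give $u$ a wire consisting of:

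- the points $(2e,2u,1)$ and $(2e,2v,1)$;
- the segment from $(2e,2u,2)$ to $(2e,2v,2)$.

A wire has at most $2d+1$ points. We can therefore choose $n_v\ge2m$ so that every coordinate owns exactly $Q=m(2d+3)$ points.

The points owned by each coordinate induce a tree. The only other edges between owned points are the *contact edges* from $(2e,2v,1)$ to $(2e,2v,0)$, one for each arc.

Give every point in the tree of $v$ the position $w_v(t)$ and the drift $a_v$. Treat each contact edge as an arc carrying $Q$ times the original force. By (5) for the original system, the errors in (5) at the $Q$ points of a tree sum to zero. Their absolute values sum to at most $2QmU$. They can therefore be cancelled by signed flows on the tree edges, each of size at most $2QmU$.

The endpoints of a tree edge have equal positions, so (4) permits these flows when $\lambda\ge2QmU$. Define $c$ as in A.2, summing over contact edges only. Then (4) holds on the induced subgraph. Scale, shift and round as in Lemma 2(b), using the new number of vertices. The size has grown polynomially.

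**Filling the grid.** Call the remaining grid points *fillers*, and give them zero drift. At each owned point, increase $c_v$ by $\lambda$ times its number of filler neighbors. Start every filler at an integer greater than
$$\max_{v\text{ owned}}|w_v(0)|+N(\|c\|_\infty+12\lambda).$$
By (4), a grid coordinate moves by at most $|c_v|+6\lambda$ per step. Fillers therefore stay strictly above all owned points.

An edge to a filler then contributes exactly $-\lambda$ to the right side of (4) at its owned endpoint. This matches the change in $c$. The owned coordinates thus satisfy the optimality conditions of the induced instance and follow its trajectory. This proves PSPACE-hardness, and membership was shown in A.5.

**Epochs.** Place the $n$ embedded instances side by side, separated by fillers. Define the samples as in A.6 from the adjusted drifts, with sample $p$ supported on the owned points of instance $p$.

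No sample touches a filler, so each filler moves by at most $6\lambda$ per step, whichever samples are drawn. The preceding argument therefore applies to every undrawn instance, regardless of what happens to the others.

Each instance has grown only polynomially, with a degree independent of $k$. The running-time estimates in A.6 therefore remain valid with a larger $C_0$. ∎
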